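# Spare Rings and the Approximability of Split-Demand SONET Ring Design

Claude

*Autonomous unpublished manuscript*

We study the intra-ring SONET design problem with demand splitting, in which at most $m$ rings of limited capacity and size must carry given demands using as few add-drop multiplexers as possible. Sherali, Smith, and Lee proved its decision version NP-complete when the demand graph is a matching or a star. We show that its approximability depends on how far $m$ exceeds the least feasible number $m_0$ of rings. For $m=m_0$, we prove that matchings and stars are APX-hard, with asymptotically tight additive gaps. Forests of stars remain APX-hard with $m_0^{1-\delta}$ spare rings, for every fixed $\delta\in(0,1)$. In contrast, if $m\ge(1+\varepsilon)m_0$ and the demand graph belongs to a fixed subgraph-closed class with strongly sublinear separators, such as the planar graphs, then a feasible design within a factor $1+\varepsilon$ of optimal can be found in time $f(\varepsilon)$ times a fixed polynomial. For classes closed under topological minors, and assuming P ≠ NP, we determine exactly when an approximation scheme exists, both with and without a fixed fraction of spare rings.

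*Key words:* SONET ring, demand splitting, approximation scheme, hardness of approximation.

---

This paper concerns the assignment of traffic to the unidirectional rings of a synchronous optical network (SONET). A ring can carry traffic between two nodes only if both have an add-drop multiplexer (ADM) on it. Each ring carries at most $b$ units of traffic and holds at most $R$ ADMs, and a demand may be divided among several rings. Given a demand graph and a budget of $m$ rings, we wish to minimize the number of ADMs.

The ring budget can affect the cost considerably. For example, take four demands of 3 units on disjoint node pairs, with $b=4$ and $R=8$. Three rings suffice, but they require 12 ADMs. With a fourth ring, 8 ADMs are enough. We write $m_0$ for the least number of rings that can carry the traffic, and call the other $m-m_0$ rings *spare*.

Sherali et al. (2000, Propositions 3 and 4) proved the problem NP-complete for matchings and for stars. Their reductions start from Partition and have $m=m_0=2$. They therefore leave open whether near-optimal designs can be found, and whether spare rings help. We answer both questions.

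1. Without spare rings, matchings and stars are APX-hard, even with polynomially bounded data and no effective node limit. In the worst case, the additive error of simply filling the rings one after another cannot be reduced by a constant factor unless P = NP (Proposition 3 and Remark 1).
2. Forests of stars remain APX-hard with $m_0^{1-\delta}$ spare rings, for each fixed $\delta\in(0,1)$ (Proposition 3).
3. With $\varepsilon m_0$ spare rings, there is an efficient polynomial-time approximation scheme on every subgraph-closed class with strongly sublinear separators. This includes forests, planar graphs, and all proper minor-closed classes. The demands, $b$, $R$, and $m$ are part of the input, and no constraint is violated (Proposition 12).
4. Graphs of maximum degree three are APX-hard even with unlimited rings (Proposition 4). This completes a classification for classes closed under topological minors (Corollary 2).

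For unit demands and unlimited rings, Goldschmidt et al. (2003) proved NP-hardness for $b\ge3$ and gave an $O(\sqrt b)$-approximation; see also Brauner et al. (2003). For the related traffic grooming problem with a fixed grooming factor, Flammini et al. (2005) obtained a ratio logarithmic in that factor, and Amini et al. (2009) proved APX-completeness. We know of no earlier approximation scheme for the present model on general forests or on planar graphs.

The closest work concerns bin packing, which corresponds to a matching or a single star. LeCun et al. (2015) gave a $6/5$-approximation for minimizing the number of fragments in a given number of identical bins. Chen et al. (2025) proved APX-hardness, and gave a $(6/5+\varepsilon)$-approximation, for the fixed-charge transportation problem in which the bins may differ. Our first result goes further in using identical bins and in attaining a tight gap. Shachnai et al. (2008) and Epstein et al. (2012) gave approximation schemes of several kinds for the number of bins when items may be split. In those problems the items do not interact through a graph of shared ADMs. Techniques that we borrow are credited where they are used.

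Section 1 fixes the model, and Section 2 proves the hardness results. Section 3 decomposes the demand graph, and Section 4 solves and rounds a fractional model built on this decomposition. Section 5 derives the approximation scheme and the classification, and Section 6 concludes.

## 1. Problem Formulation

Let $G(N,E)$ be a simple graph with $n$ nodes, none of them isolated. Each $\rho\in E$ has a positive integer demand $d_\rho$, and $D=\sum_\rho d_\rho$. The integers $b\ge1$, $R\ge2$, and $m\ge1$ are also given, and all numbers are encoded in binary. The model of Sherali et al. (2000) is

$$
\begin{aligned}
\textbf{RD}:\quad \text{Minimize }&\sum_{i\in N}\sum_{k=1}^m x_{ik}\\
\text{subject to }&\sum_k f_{\rho k}=1\quad\forall\rho,\\
&\sum_\rho d_\rho f_{\rho k}\le b,\qquad \sum_i x_{ik}\le R\quad\forall k,\\
&0\le f_{\rho k}\le x_{ik}\quad\forall k,\ \rho,\ i\in\rho,\qquad x\text{ binary}.
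\end{aligned}
$$

A *design* is a feasible solution for some number of rings, and its *cost* is its number of ADMs. Let $\mathrm{OPT}(m)$ be the least cost of a design with at most $m$ rings.

For fixed $x$, the amounts $d_\rho f_{\rho k}$ solve a transportation problem, so they may be taken integral (Sherali et al. 2000, Proposition 2). We assume this throughout, and we discard unused rings and unused ADMs. A ring is *full* if it carries $b$ units. An *incidence* is a pair $(\rho,k)$ with $f_{\rho k}>0$. The incidences are the edges of a bipartite *incidence graph* between demands and rings.

We call a problem *APX-hard* if approximating it within some constant greater than one is NP-hard.

## 2. Computational Complexity Analysis

We start from the following form of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). A *label cover* instance is a simple biregular bipartite graph with a surjection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$, where $u$ is the left end. A labeling of the nodes satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. For every $\alpha>0$, there are constant degrees and alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\alpha$ of the edges can be satisfied.

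The first step is a routine translation into set packing.

**Proposition 1.** *For every $\alpha\in(0,1)$ there are constants $k,\Lambda$ with the following property. Given $\Lambda q$ sets of size $k$ whose union has $kq$ elements, it is NP-hard to distinguish between these cases:*

- *(yes) some $q$ of the sets partition the elements;*
- *(no) every pairwise disjoint subfamily has at most $\alpha q$ members.*

**Proof.** Take a label cover instance with $q$ left nodes, and order these nodes. For every right node $v$ and every two of its neighbors $u<u'$, create a *block* of elements indexed by $\Sigma'$.

For each left node $u$ and each $a\in\Sigma$, form a set $S(u,a)$ as follows. From a block of $v$ in which $u$ is the smaller node, take the element $\pi_{uv}(a)$. From a block of $v$ in which $u$ is the larger node, take all elements except $\pi_{uv}(a)$. The number taken is bounded and does not depend on $a$. Add a nonempty set of elements private to $u$, the same for all $a$, so that all sets have the same constant size $k$. There are $kq$ elements, and by surjectivity each lies in some set. Put $\Lambda=|\Sigma|$.

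A satisfying labeling gives a partition. Conversely, disjoint sets belong to distinct left nodes, and their labels have the same image at every common neighbor. They therefore give a labeling that satisfies all edges at those left nodes. By regularity, a no-instance has at most $\alpha q$ disjoint sets. ■

Next we encode the sets by numbers. The use of main and filler items follows the reduction to 4-Partition in Garey and Johnson (1979). Here the unused sets are made so small that they fill only a few bins, which preserves the gap.

**Proposition 2.** *Fix $\alpha\in(0,1)$. Consider $p$ items with positive integer sizes summing to $mb$, where $p=O(m)$ and $b$ is polynomially bounded in $p$. It is NP-hard to distinguish between these cases:*

- *(yes) the items can be partitioned into $m$ groups of sum $b$;*
- *(no) there are at most $\alpha m$ pairwise disjoint nonempty groups whose sums are multiples of $b$.*

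**Proof.** Apply Proposition 1 with $\alpha/2$. Put
$$Q=\lceil 2(k+1)\Lambda/\alpha\rceil,\qquad J=kQ+1,\qquad h=kJ.$$
By taking $J$ disjoint copies of the instance, assume that $J$ divides $q$. Number the elements $1,\dots,kq$, and let
$$Z=h(kq)^h+1,\qquad w_x=\sum_{i=0}^h x^iZ^i,\qquad B=1+h\max_x w_x.$$
Suppose two multisets of at most $h$ elements have the same total $w$-value. Comparing digits in base $Z$ shows that their power sums of orders $0,\dots,h$ agree. By Newton's identities, the multisets are equal.

Create the following items.

- Each set $S$ has a *set item* of size $B-\sum_{x\in S}w_x$.
- Each element $x$ has a *main item* of size $(1+(k+1)Q)B+w_x$.
- An element $x$ that lies in $c_x$ sets also has $c_x-1$ *fillers* of size $B+w_x$.

Let $b=(k+1)JB$ and $m=q+(\Lambda-1)q/J$. There are $p=(k+1)\Lambda q$ items, and their sum is $mb$.

A set item and the main items of its elements sum to $b$. A set item and one filler for each of its elements sum to $b/J$. In a yes-instance, use the first grouping for the $q$ chosen sets. Use the second for the other sets, and combine these groups $J$ at a time.

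Now take a no-instance and a family of disjoint groups whose sums are multiples of $b$. At most $p/J\le\alpha q/2$ groups have $J$ or more items. Consider a smaller group. Its $w$-terms total less than $B$ in absolute value, and its sum is a multiple of $B$, so these terms cancel. Hence the elements of its set items form the same multiset as the elements of its other items. In particular, it has $t\ge1$ set items and $kt$ other items. If $\varphi$ of the latter are fillers, its sum is
$$(k+1)B\,\bigl(t+Q(kt-\varphi)\bigr)=(k+1)B\,(tJ-Q\varphi).$$
Thus $J$ divides $Q\varphi$. Since $\gcd(J,Q)=1$ and $\varphi<J$, we get $\varphi=0$.

Each small group therefore contains the main items of all elements of some set. Disjoint groups give disjoint sets, so there are at most $\alpha q/2$ small groups. The total is at most $\alpha q\le\alpha m$. ■

We can now strengthen Propositions 3 and 4 of Sherali et al. (2000).

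**Proposition 3.** *Fix $\varepsilon,\delta\in(0,1)$. Consider instances with $R=n$, $D=m_0b$, $n=O(m_0)$, and $b$ polynomially bounded in $n$. It is NP-hard to distinguish:*

*(a) on matchings, $\mathrm{OPT}(m_0)=n$ from $\mathrm{OPT}(m_0)\ge n+(2-\varepsilon)m_0$;*

*(b) on stars, $\mathrm{OPT}(m_0)=|E|+m_0$ from $\mathrm{OPT}(m_0)\ge|E|+(2-\varepsilon)m_0$;*

*(c) on forests of stars, $\mathrm{OPT}(m_0)=|E|+m_0$ from $\mathrm{OPT}(m_0+\lfloor m_0^{1-\delta}\rfloor)\ge|E|+(2-\varepsilon)m_0$.*

*In particular, RD is strongly NP-hard and APX-hard in each of these settings.*

**Proof.** Apply Proposition 2 with $\alpha=\varepsilon/2$. For (a) and (b), use the item sizes as the demands of a matching or a star, so that $m_0=m$. On a matching, the cost is twice the number of incidences. On a star, it is the number of incidences plus the number of rings. This gives the stated values for yes-instances.

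In a no-instance with $m$ rings, every ring is full. The demands in each component of the incidence graph then sum to a multiple of $b$. There are at most $\alpha m$ components, and hence at least $p+m-\alpha m$ incidences. This proves (a) and (b).

For (c), take $T=\lceil b/\alpha\rceil^{\lceil1/\delta\rceil}$ disjoint copies of the star, so that $m_0=Tm$. The yes-case is as before. In the no-case, consider a design with at most $m_0+e$ rings, where $e\le m_0^{1-\delta}$. Loads are integral, so at most $eb\le\alpha m_0$ rings are not full.

Suppose $m_i$ rings carry traffic of copy $i$, and $u_i$ of these are not full or also carry traffic of another copy. The incidence graph of copy $i$ has at most $\alpha m+u_i$ components. The number of ADMs at nodes of this copy is therefore at least
$$m_i+(p+m_i-\alpha m-u_i).$$
Every ring contributes at least 1 to $\sum_i(2m_i-u_i)$. A full ring contributes at least 2, whether it serves one copy or several. There are at least $m_0$ rings, so this sum is at least $(2-\alpha)m_0$. The cost is thus at least $|E|+(2-2\alpha)m_0$.

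APX-hardness follows because $n=O(m_0)$. ■

**Remark 1.** The constant 2 in (a) and (b) is best possible. When $R=n$, filling the rings one after another creates at most $|E|+m_0-1$ incidences. This costs at most $n+2(m_0-1)$ on a matching and $|E|+2m_0-1$ on a star.

On general graphs of maximum degree three, no supply of spare rings removes the hardness. The following reduction adapts a construction of Dyer and Frieze (1985).

**Proposition 4.** *RD is APX-hard on graphs of maximum degree three with $b=16$ and $R=4$, even if the number of rings is unlimited.*

**Proof.** Consider three disjoint classes of $q$ elements each, and a set of triples that have one element from each class. Each element $x$ lies in $c_x\in\{1,2,3\}$ triples. Petrank (1994) proved that, for some constant $\alpha_0>0$, it is NP-hard to distinguish instances having $q$ disjoint triples from those having at most $(1-\alpha_0)q$.

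Give the three classes weights 4, 5, and 7, and let $w_x$ be the weight of the class of $x$. Create a node for each triple. For each element $x$, create an edge $x'x''$, its *anchor*, with demand $16-(c_x-1)w_x$. Join each triple containing $x$ to $x'$ or $x''$ by a *link* with demand $w_x$.

If $c_x\le2$, attach the links to different ends. If $c_x=3$, attach a pair of triples to $x'$ and the third triple to $x''$, choosing different pairs for different elements. Hall's theorem permits this, since such an element has three pairs and a pair is available to at most two elements.

The graph has maximum degree three. A cycle through an anchor has at least five edges, and the choice of pairs excludes 4-cycles of links. So there is no cycle of length less than five. Also, $D=64q$ and $|E|\le12q$.

Given $q$ disjoint triples, use one ring for the three links of each. Use one more ring for each anchor together with the remaining links of its element. This costs $|E|+4q$.

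Conversely, take any design, and separate each ring into its connected components at no cost. Each ring is now a tree with at most three edges and at most one anchor. The cost is the number of incidences plus the number of rings, and there are at least $4q$ rings. Write the cost as $|E|+4q+z$. At most $2z$ rings carry a split demand, and at most $16z$ rings are not full. Call all other rings *good*.

A good ring with no anchor has links of weights 4, 5, and 7. Since it is connected, these are the links of one triple. A good ring with the anchor of $x$ has links totaling $(c_x-1)w_x$. These must be $c_x-1$ links of weight $w_x$, and by connectedness they belong to $x$.

At most $3q$ good rings have an anchor, so at least $q-18z$ good rings represent triples. An element whose anchor is in a good ring lies in at most one of these triples. There are at most $18z$ other elements, and deleting their triples leaves at least $q-72z$ disjoint triples. In a no-instance, therefore, $z\ge\alpha_0q/72$, while $|E|+4q\le16q$. ■

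## 3. Algorithmic Details: Division, Repacking, and Preprocessing

A class $\mathcal G$ has *strongly sublinear separators* if there are constants $c,\beta>0$ such that each $v$-node member has at most $cv^{1-\beta}$ nodes whose removal leaves components of at most $2v/3$ nodes. Every class that excludes a fixed minor has this property (Alon et al. 1990). Fix such a class $\mathcal G$, closed under subgraphs, and let $G\in\mathcal G$. All constants may depend on $\mathcal G$.

Let $\mathcal G_s$ consist of the simple graphs that can be turned into a member of $\mathcal G$ by subdividing each edge into a path of at most $s$ edges. A class $\mathcal G$ has *bounded expansion* if each $\mathcal G_s$ has bounded average degree (this is one of the equivalent definitions in Nešetřil and Ossona de Mendez 2012). We use three known facts.

**(F1)** If a $v$-node graph has a separator of size $s$ as above, one can find in polynomial time $O(s\log v)$ nodes that separate the rest into two sides, each having at most a fixed fraction, less than one, of the nodes (Leighton and Rao 1999).

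**(F2)** A subgraph-closed class with strongly sublinear separators has bounded expansion (Dvořák and Norin 2016). Since $(\mathcal G_s)_t\subseteq\mathcal G_{st}$, each $\mathcal G_s$ also has bounded expansion.

**(F3)** For a fixed class of bounded expansion and a fixed $r$, the nodes of any member can be colored in linear time, with a bounded number of colors, so that any $r$ colors induce a subgraph of tree-depth at most $r$. Such a subgraph has no path on $2^r$ nodes (Nešetřil and Ossona de Mendez 2012).

### 3.1 Dividing and Repacking Rings

We first recall the standard recursive division (compare Frederickson 1987).

**Proposition 5.** *For each $\delta>0$ there is an integer $r_0(\delta)\ge2$ with the following property. The edges of any $v$-node member of $\mathcal G$ can be partitioned in polynomial time into pieces of at most $r_0(\delta)$ nodes each, whose node counts sum to at most $(1+\delta)v$.*

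**Proof.** By (F1), there are constants $\sigma<1$ and $\beta'>0$ for which any sufficiently large member splits into two edge-disjoint subgraphs, with at most $\sigma v$ nodes each and at most $(1+v^{-\beta'})v$ nodes in total. Repeat until every piece has at most $r$ nodes. By induction on $j$, if $v\le r\sigma^{-j}$, the final node counts sum to at most
$$v\prod_{0\le i<j}\bigl(1+(r\sigma^{-i})^{-\beta'}\bigr)\le v\exp\bigl(r^{-\beta'}/(1-\sigma^{\beta'})\bigr).$$
Choose $r$ large enough. ■

Small pieces can be distributed so as to balance traffic and nodes at the same time.

**Proposition 6.** *Suppose the traffic is divided into pieces of at most $r$ nodes each, whose node counts sum to $V$. In time polynomial in $m$ and the size of these data, it can be distributed over $m$ rings, each carrying $D/m$ units and having at most $V/m+4r$ nodes.*

**Proof.** Represent each piece by an interval whose length is its node count, and spread its load uniformly over that interval. Concatenate the intervals in order of nonincreasing density. Put $w=V/m$.

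Suppose an interval of length $jw$ and load $jD/m$ remains, where $j\ge1$. Its prefix of length $w$ has load at least $D/m$, and its suffix of length $w$ has load at most $D/m$. By continuity, some prefix and suffix of combined length $w$ have combined load $D/m$. Assign them to a ring and continue. The cut points are found by solving piecewise linear equations in the original data.

A ring that receives a fraction of a piece carries that fraction of each traffic amount in the piece. It receives at most four pieces partially, so it needs at most $w+4r$ nodes. ■

### 3.2 Preprocessing

Replace each demand $\rho$ by $\lceil d_\rho/b\rceil$ parallel edges, all of demand $b$ except possibly the last. Since demands may be split, the problem is unchanged. Let $M$ be the number of edges of the resulting multigraph. Any of these edges can be carried on a *private ring* of cost 2, so $m_0\le M$.

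We have $M\le|E|+D/b$, and $|E|=O(n)$ by (F2). Every design costs at least $\max\{n,2D/b\}$. Hence there is an integer constant $\gamma\ge1$ such that
$$M\le\gamma\cdot(\text{the cost of any design}).\tag{1}$$

The next result cuts the multigraph into small *cells* that attach to the rest of the graph in very few different ways. Its last step uses a clique-counting argument familiar from kernelization (Gajarský et al. 2017).

**Proposition 7.** *Let $1/\delta$ be a positive integer, and let $g$ map positive integers to positive integers. There is a constant $M_0$ such that, if $M\ge M_0$, one can find in polynomial time an integer $s\le M_0$, a set $X\subseteq N$, a graph $H\in\mathcal G_s$ on $X$, and a partition of the $M$ edges into a set $E_0$ and cells, such that:*

1. *$|E_0|\le3\delta M$;*
2. *each cell has at most $s$ edges, and different cells share no node outside $X$;*
3. *the nodes of a cell that lie in $X$ form a clique of $H$;*
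4. *$H$ has at most $M/g(s)$ cliques, counting the empty clique.*

**Proof.** Put $\Delta_0=1$. Given $\Delta_i$, let $s_i=\Delta_i\,r_0(\delta/(2\Delta_i))$, let the integer $c_i$ bound the average degree in $\mathcal G_{s_i}$, and set
$$\Delta_{i+1}=\Delta_i+2s_ic_i/\delta+2^{c_i+2}g(s_i).$$
Let $M_0$ be the largest of the numbers $s_i$ and $2g(s_i)$ for $0\le i<2/\delta$.

The degrees in the multigraph sum to $2M$. Hence, for some $i<2/\delta$, the nodes with degree in $(\Delta_i,\Delta_{i+1}]$ have total degree at most $\delta M$. Put their edges in $E_0$. Let $s=s_i$, and let $X$ consist of the nodes of degree greater than $\Delta_{i+1}$. Then $|X|\le2M/\Delta_{i+1}$.

Apply Proposition 5 to $G$ with parameter $\delta/(2\Delta_i)$. Since $n\le2M$, at most $\delta M/\Delta_i$ nodes lie in more than one piece. For each such node of degree at most $\Delta_i$, put its edges in $E_0$. This adds at most $\delta M$ edges. Call the other nodes of degree at most $\Delta_i$ *inner*.

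Each component of the graph induced by the inner nodes lies in one piece. The remaining edges incident with such a component, if any, form a cell, which has at most $s$ edges. Each edge with both ends in $X$ forms a cell by itself. This accounts for all edges and gives property 2.

Start with no edges in $H$ and scan the cells. If a cell has two nodes of $X$ that are not yet adjacent in $H$, join one such pair and move the cell to $E_0$. The surviving cells satisfy property 3. Each edge of $H$ is represented by a path of at most $s$ edges in its own cell, with interior outside $X$. Thus $H\in\mathcal G_s$.

Every nonempty subgraph of $H$ has a node of degree at most $c_i$. Removing such nodes one at a time shows that $H$ has at most $c_i|X|$ edges and at most $2^{c_i}|X|+1$ cliques, and it also lists these cliques. The scan therefore adds at most $sc_i|X|\le\delta M$ edges to $E_0$. The number of cliques is at most $M/(2g(s))+1\le M/g(s)$. ■

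## 4. A Fractional Model and Its Rounding

Let $1/\delta$ be a positive integer. Define $r$, and the functions $K$, $L$, and $g$ of $s$, by
$$r=r_0(\delta)+1/\delta,\qquad K=rs/\delta,\qquad L=K(r+s)/\delta,\qquad g(s)=(r+1)L^2.$$
Throughout this section, assume $M\ge M_0$ and use the decomposition of Proposition 7.

Call a rational pair $(\mu,\kappa)$ *attainable* if, under some probability distribution on designs, the expected number of rings is at most $\mu$ and the expected cost is at most $\kappa$. We are given an attainable pair, but not the distribution. The aim is to find a single design that nearly achieves both bounds. A computation is *efficient* if its time is a function of $\delta$ times a fixed polynomial in $M$, $\mu$, $\kappa$, and the input length.

### 4.1 Plans and Templates

A *type* is a pair $\tau=(A,a)$, where $A$ is a possibly empty clique of $H$ and $a\in\{0,\dots,r\}$. A node set $W$ has type $(W\cap X,\,|W\setminus X|)$. Let $\mathcal T$ be the set of types, and put $u=KM/L$. Property 4 gives $|\mathcal T|\le M/L^2$, so
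$$1\le|\mathcal T|\le L|\mathcal T|\le u,\qquad (r+s)u=\delta M.\tag{2}$$

A *slot* $(\tau,\ell)$ consists of a type and a *size* $\ell\in\{1,\dots,b\}$. We describe both the needs of a cell and the contents of a ring by slots.

- A *plan* for a cell is a list of at most $K$ slots $(\tau_j,\ell_j)$, together with subsets $W_j$ of the cell's nodes of type $\tau_j$. The cell's traffic must be divisible among these slots so that slot $j$ receives at most $\ell_j$ units, all between nodes of $W_j$.
- A *template* is a list of at most $r^2$ slots $((A_j,a_j),\ell_j)$ with $\sum_j\ell_j\le b$. Its *cost* $|\bigcup_jA_j|+\sum_ja_j$ must be at most $\min\{r,R\}$.
- A *request* is the multiset of slots obtained by choosing one plan for each cell. It has at most $KM$ slots.
- An *offer* is the weighted collection of slots given by a nonnegative combination of templates with total weight at most $\mu+4\delta\kappa$ and total cost at most $(1+5\delta)\kappa$.

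**Proposition 8.** *Some convex combination $S^*$ of requests is also an offer.*

**Proof.** The bounds defining an offer are linear in $(\mu,\kappa)$. It therefore suffices to treat one design with $\mu$ rings and cost $\kappa$, and then to average.

Apply Proposition 5 to the graph of demands carried by each ring. For a ring with $v$ nodes, collect the pieces into groups, closing a group as soon as its node counts sum to at least $1/\delta$. This gives at most $1+2\delta v$ groups, each with at most $r$ nodes. Make each group a ring. The new rings respect $b$ and $R$, because each is part of an old ring. There are at most $\mu+2\delta\kappa$ of them, with total cost at most $(1+\delta)\kappa$.

To pass to the multigraph, lay the amounts of each demand $\rho$ carried by the rings end to end along $[0,d_\rho]$, and cut at the multiples of $b$. Each ring then meets at most two of the parallel edges of $\rho$. A ring with $v\le r$ nodes thus meets at most $v(v-1)\le rv$ edges, and there are at most $2r\kappa$ such meetings in all.

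Delete the traffic of $E_0$. At most $2r\kappa/K=2\delta\kappa/s$ cells meet more than $K$ rings. Move all edges of these cells to private rings. This adds at most $2\delta\kappa$ rings and $4\delta\kappa$ ADMs. Since $s\le K$, every cell now meets at most $K$ rings.

Whenever a ring meets a cell, create a slot. Its size is the amount of the cell's traffic on that ring, and its node set consists of the ends of this traffic. Grouped by cell, the slots form plans. Grouped by ring, they form templates. Since cells share no node outside $X$, the cost of each template is at most the number of nodes of its ring. ■

### 4.2 Solving the Fractional Model

There can be exponentially many slot sizes, and rounding them up in advance could overload a ring. We therefore generate plans and templates by pricing. A *price function* assigns each slot a value $p(\tau,\ell)\in\{0,1/L,\dots,1\}$ that is nondecreasing in $\ell$. It is specified by its jump points and extends linearly to collections of slots.

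**Proposition 9.** *Given a price function, a request of minimum price and an offer of maximum price can be found efficiently.*

**Proof.** For the request, treat each cell separately. Enumerate the node sets and the prices of at most $K$ slots. The number of choices is bounded. Give each slot the largest size that has the chosen price, if there is one, and test by a flow computation whether the result is a plan.

For the offer, it suffices to find, for each $v\le\min\{r,R\}$, a template of maximum price among those of cost at most $v$. A linear program with two constraints then combines these templates.

Enumerate the number $h\le r^2$ of slots, their values $a_j$, and their target prices $p_j$. Let $\omega_j(A)$ be the least size at which type $(A,a_j)$ has price at least $p_j$, or $\infty$ if there is none. The targets can be met exactly when
$$\min\Bigl\{\sum_{j=1}^h\omega_j(A_j):\ Y\subseteq X,\ \ |Y|\le v-\sum_ja_j,\ \ A_j\subseteq Y\text{ a clique of }H\ \forall j\Bigr\}\le b.$$

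To compute this minimum, first enumerate the indices with $A_j=\emptyset$. Color $H$ by (F3), and enumerate the at most $r$ colors used by $Y$. A depth-first search forest of the subgraph induced by these colors has depth less than $2^r$. Each nonempty clique lies on a path from a root, and we charge it to its deepest node.

Now apply dynamic programming from the leaves. The state at a node $x$ records:

- which nodes on the path from the root to $x$ belong to $Y$;
- how many nodes in the subtree of $x$ belong to $Y$;
- which indices $j$ have $A_j$ charged to a node of that subtree.

Its value is the least total $\omega$-value of those indices. The first component determines which cliques may be charged to $x$. Given that component, the subtrees of the children interact only through their node counts and index sets. They can thus be merged one at a time, and so can the trees of the forest. The number of states per node is bounded. ■

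For a weighted collection $S$ of slots and $1\le t\le b+1$, let $S(\tau,t)$ be the total weight of its slots of type $\tau$ and size at least $t$. Define the *deficit*
$$\operatorname{def}(S,S')=\sum_{\tau\in\mathcal T}\ \max_{1\le t\le b+1}\bigl[S(\tau,t)-S'(\tau,t)\bigr].$$
When $S$ and $S'$ are multisets, Hall's theorem shows that all but $\operatorname{def}(S,S')$ slots of $S$ can be matched to distinct slots of $S'$ having the same type and at least the same size.

We use the following multiplicative weights bound (Arora et al. 2012). Suppose each of $\nu$ choices receives a gain in $[-1,1]$ in each of $I$ rounds. Weights start at 1 and are multiplied by $1+\theta\cdot\text{gain}$ after each round, where $0<\theta\le1/2$. Then the average gain of any fixed choice exceeds the average expected gain under the normalized weights by at most $\theta+(\ln\nu)/(\theta I)$.

**Proposition 10.** *One can efficiently find a convex combination $\bar S$ of requests and an offer $\bar S'$ with $\operatorname{def}(\bar S,\bar S')\le2u$.*

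**Proof.** Put
$$U=KM+r^2\lceil\mu+4\delta\kappa\rceil,\qquad\theta=\frac1{2U|\mathcal T|},\qquad I=\frac{\lceil\log_2(b+1)\rceil}{\theta^2}.$$
For each type, run the multiplicative weights rule on the choices $t\in\{1,\dots,b+1\}$.

In round $i$, let $\hat p_i(\tau,\ell)$ be the normalized weight of the choices $t\le\ell$ for type $\tau$. Round it down to a multiple of $1/L$ to obtain a price function $p_i$. Find a request $S_i$ of minimum price and an offer $S_i'$ of maximum price. Give choice $t$ of type $\tau$ the gain $[S_i(\tau,t)-S_i'(\tau,t)]/U$, which lies in $[-1,1]$.

By Proposition 8, $p_i(S_i)\le p_i(S^*)\le p_i(S_i')$. The expected gains in this round, summed over the types and multiplied by $U$, equal
$$\hat p_i(S_i)-\hat p_i(S_i')\le p_i(S_i)+KM/L-p_i(S_i')\le u.$$
Let $\bar S$ and $\bar S'$ be the averages over the $I$ rounds. Applying the multiplicative weights bound to each type and summing gives
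$$\operatorname{def}(\bar S,\bar S')\le u+2\theta U|\mathcal T|=u+1\le2u.$$

As functions of $t$, the weights are step functions whose steps occur only at sizes of slots generated in earlier rounds. They can therefore be stored and summed efficiently in exact rational arithmetic. ■

### 4.3 Rounding

The last step combines the grouping idea of Fernandez de la Vega and Lueker (1981) with a count of the positive variables in a basic solution. It is here that the small number of types is needed.

**Proposition 11.** *Put $\delta'=31\gamma\delta$. If $M\ge M_0$ and $(\mu,\kappa)$ is attainable, one can efficiently find a design with at most $\mu+\delta'\kappa$ rings and cost at most $(1+\delta')\kappa$.*

**Proof.** Take $\bar S$ and $\bar S'$ from Proposition 10. For each type $\tau$, divide $\{1,\dots,b+1\}$ into the maximal intervals on which $\lfloor\bar S(\tau,t)/L\rfloor$ is constant. Mark the pair $(\tau,t)$ when $t$ is an end of such an interval. By (2), the number $P$ of marked pairs satisfies
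$$P\le2(KM/L+|\mathcal T|)\le4u.$$

Consider nonnegative weights on the plans generated in Proposition 10. Require the weights for each cell to sum to 1, and require them to reproduce $\bar S(\tau,t)$ at every marked pair. This system is feasible. In a basic feasible solution, at most $P$ cells have more than one plan of positive weight. Set these cells aside, and let $S$ be the multiset of slots in the plans of the other cells. Then $S\le\bar S$ at all marked pairs.

Likewise, consider nonnegative weights on the generated templates that reproduce $\bar S'$ at the marked pairs, and that have the same total weight and total cost as the combination defining $\bar S'$. A basic feasible solution has at most $P+2\le6u$ positive weights. Round them up, and let $S'$ be the resulting multiset of slots. Then $S'\ge\bar S'$ at all marked pairs. By (2), the rounding adds at most $6\delta M$ to the number of templates and at most $6\delta M$ to their cost.

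If $t$ lies in the interval with ends $t_1\le t_2$, monotonicity gives
$$S(\tau,t)-S'(\tau,t)\le\bar S(\tau,t_1)-\bar S'(\tau,t_2)\le L+\bar S(\tau,t_2)-\bar S'(\tau,t_2).$$
Hence $\operatorname{def}(S,S')\le L|\mathcal T|+2u\le3u$. Match the slots of $S$ to those of $S'$, and set aside the at most $3u$ cells that have an unmatched slot.

Turn each template into a ring carrying the traffic of those slots of the remaining cells that are matched into it. Its load is at most $b$. Its number of nodes is at most the cost of the template, and so at most $R$.

Finally, give private rings to the edges of $E_0$ and of the cells set aside. There are at most $3\delta M+7us\le10\delta M$ such edges. The design has at most $\mu+4\delta\kappa+16\delta M$ rings, and its cost is at most $(1+5\delta)\kappa+26\delta M$. Averaging (1) gives $M\le\gamma\kappa$, and both bounds follow. ■

## 5. The Approximation Scheme

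Proposition 11 uses a few more rings than its target. We make room for them by mixing an optimal design with a small share of a design that has only $m_0$ rings.

**Proposition 12.** *Let $\mathcal G$ be a subgraph-closed class with strongly sublinear separators, and let $\varepsilon>0$. Given an instance of RD with $G\in\mathcal G$ and $m\ge(1+\varepsilon)m_0$, one can find a design with at most $m$ rings and cost at most $(1+\varepsilon)\mathrm{OPT}(m)$. The time required is $f(\varepsilon)$ times a polynomial in the input length whose degree does not depend on $\varepsilon$. Identical rings may be listed with multiplicities, and $m_0$ need not be known.*

**Proof.** By decreasing $\varepsilon$, assume that $1/\varepsilon$ is a positive integer.

If $D/b\ge|E|/\varepsilon$, use private rings only. Their number is $M\le(1+\varepsilon)D/b\le m$, and their cost is $2M\le(1+\varepsilon)\mathrm{OPT}(m)$. We may thus assume $M\le(1+1/\varepsilon)|E|$.

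We may also assume $m\le2M$. Indeed, $m_0\le M$, and whenever $m\ge M$ an optimal design costs at most $2M$ and so has at most $M$ rings.

Put $\xi=\varepsilon/(64\gamma)$ and $r'=r_0(\varepsilon/16)$. Choose $\delta$ in Section 4 so that
$$\delta'\le\xi\varepsilon^2/(64r').\tag{3}$$
If $M<M_0$, then $n$ and $m$ are bounded. In that case we solve the problem exactly, by enumerating the node sets of the rings and testing each choice by a flow computation. So assume $M\ge M_0$.

Take a design with $m_0$ rings, and reallocate its traffic by a basic solution of its transportation problem. It then has at most $|E|+m_0\le2M$ incidences, and so costs at most $4M$. In particular, $z=\mathrm{OPT}(m)$ is at most $4M$. The algorithm tries all values $1,\dots,4M$ for $z$ and keeps the cheapest feasible result. We analyze the correct value.

Give this design probability $\xi$, and give an optimal design probability $1-\xi$. We have $4M\le4\gamma z$ by (1), and $m_0\le(1-\varepsilon/2)m$. Hence the pair
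$$\mu=(1-\xi\varepsilon/2)m,\qquad\kappa=(1+\varepsilon/16)z$$
is attainable. Proposition 11 gives a design with at most $\mu+\delta'\kappa$ rings and cost at most $(1+\varepsilon/16)^2z$. If $\delta'\kappa\le\xi\varepsilon m/2$, this design has at most $m$ rings, as required.

Otherwise, (3) and $\kappa\le2z$ give $4r'm\le\varepsilon z/4$. Use Proposition 5 to divide each ring into pieces of at most $r'$ nodes. Their node counts sum to
$$V\le(1+\varepsilon/16)^3z\le(1+\varepsilon/4)z.$$
Repack the pieces into $m$ rings by Proposition 6. Each ring carries $D/m\le b$ units and has at most
$$\frac{V+4r'm}{m}\le\frac{(1+\varepsilon/2)z}{m}$$
nodes. This is at most $R$, because $z\le m_0R\le mR/(1+\varepsilon)$. The design is therefore feasible, and it costs at most $(1+\varepsilon/2)z$. ■

**Corollary 1.** *For every feasible instance with $G\in\mathcal G$, one can find, within the same time bound, a design with at most $\lceil(1+\varepsilon)m\rceil$ rings and cost at most $(1+\varepsilon)\mathrm{OPT}(m)$.*

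**Proof.** Apply Proposition 12 with the enlarged ring budget. ■

**Corollary 2.** *Let $\mathcal C$ be a class of graphs closed under topological minors, and assume P ≠ NP.*

*(a) RD has a polynomial-time approximation scheme on all feasible instances over $\mathcal C$ if and only if the members of $\mathcal C$ have a bounded number of edges.*

*(b) Fix $\eta>0$. RD has a polynomial-time approximation scheme on the instances over $\mathcal C$ with $m\ge(1+\eta)m_0$ if and only if $\mathcal C$ omits some graph of maximum degree at most three.*

*In each case where there is no scheme, the problem is APX-hard.*

**Proof.** For (a), suppose the number of edges is bounded. Introduce an integer variable for the number of rings having each node set, and one for the amount of each demand carried by those rings. This is an integer program in fixed dimension, which is solvable in polynomial time (Lenstra 1983). If the number of edges is unbounded, then the matching number or the maximum degree is unbounded. Hence $\mathcal C$ contains all matchings or all stars, and Proposition 3 applies.

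For (b), suppose $\mathcal C$ omits a graph $F$ of maximum degree at most three. Any graph having such an $F$ as a minor also has it as a topological minor. Thus $\mathcal C$ excludes $F$ as a minor, and Proposition 12 applies for every $\varepsilon\le\eta$. If $\mathcal C$ omits no such graph, use Proposition 4 with $m=\lceil(1+\eta)M\rceil$. ■

**Remark 2.** Unless P = NP, the function $f$ in Proposition 12 cannot be a polynomial, even for stars with unlimited rings. The stars of Proposition 3(b) admit cost $|E|+m_0$ only in the yes-case, however many rings are allowed, and this value is polynomially bounded.

## 6. Summary and Conclusions

We have strengthened the NP-completeness of split-demand ring design on matchings and stars to APX-hardness with asymptotically tight additive gaps, and have shown how this hardness depends on the ring budget. On forests, $m_0^{1-\delta}$ spare rings leave the problem APX-hard, whereas any fixed fraction of spare rings yields an efficient approximation scheme. The scheme extends to all subgraph-closed classes with strongly sublinear separators. Among classes closed under topological minors, it applies whenever any such scheme can exist, assuming P ≠ NP.

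The function $f$ grows very rapidly because of the degree thresholds in Proposition 7, so the scheme is not intended for practical computation. It would be useful to reduce this growth, at least for forests, and to determine the smallest sublinear number of spare rings that still permits an approximation scheme.
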